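# Split Keys in Two-Sided Secure Matrix Computation: A Sharp One-Quarter Collusion Threshold for Linear Schemes with One Shamir Mask

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user wants the product of two private matrices, cut into $r_A$ row blocks and $r_B$ column blocks. Each of $N$ servers multiplies one pair of encoded blocks, and any $\ell$ servers may collude. We ask how far the aligned secret sharing scheme of Kakar, Ebadifar and Sezgin can be improved. For $r_A\ge\lfloor\ell/2\rfloor$, large fields and no stragglers, we give a scheme that saves $(r_B-1)\lfloor\ell/2\rfloor$ servers and improves on recent record counts. Its asymptotic rate exceeds that of aligned secret sharing for every collusion fraction $0<\delta<1/4$, over any field with more than $N$ elements. We then prove a converse for linear schemes in which at least one input has a Shamir mask. For $2/11\le\delta<1/2$, the optimal asymptotic rate in this class is $\max\{1/2-\delta,\,(2-5\delta)/3\}$. Within the class, aligned secret sharing is therefore asymptotically rate-optimal exactly when $\delta\ge1/4$.

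## I. Introduction

Large matrix products are often delegated to servers that should not see the data. Random keys give perfect secrecy, but they also put interference into the answers, and removing it costs additional servers.

*Chang and Tandon* [2] formulated this problem information-theoretically. *Kakar, Ebadifar and Sezgin* [1] introduced the aligned secret sharing scheme with recovery threshold $(r_A+\ell)(r_B+1)-1$ and optimized its partition. As $N\to\infty$ with $\ell/N\to\delta\in(0,1/2)$, their rate tends to
$$R_{\rm al}(\delta)=\max_{r\in\mathbb Z^+}\ \frac{r}{r+1}\bigl(1-(r+1)\delta\bigr).$$
For $\delta\ge1/6$, it is best in their scheme to leave one matrix unpartitioned, which gives $1/2-\delta$.

Later constructions include the GASP codes of *D'Oliveira et al.* [3], [4], the CAT and DOG codes of *Hofmeister et al.* [5], and the SHIFT and COVER codes of *Byrne et al.* [6]. With $M=r_Ar_B$, the main known lower bounds on the number of servers are:

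- $M+\max\{r_A,r_B\}+2\ell-1$ for degree tables [4] and linear schemes with MDS masks [7];
- $M+r_A+r_B$ for linear schemes without the MDS assumption [8];
- $M+(M\ell^2)^{1/3}$ for degree tables, with an asymptotically sharp refinement when $r_A=r_B=\ell$ [6].

These bounds do not determine the best rate at any fixed $\delta$.

In this paper, we show that partitioning both matrices already helps below $\delta=1/4$. Our scheme splits the keys of one input into two halves and adapts the encoding of the other input to the set of servers. We prove two converses. The first assumes a Shamir mask on one input and leaves all other coefficients arbitrary. It determines the optimal asymptotic rate for $\delta\ge2/11$. The second also retains the encoding degree used in [1], and shows that our server count cannot be lowered for any partition.

**Notations:** We write $[b]=\{1,\dots,b\}$. For polynomials, $\lfloor f/g\rfloor$ is the quotient of $f$ by $g$. For a rational function $f$, $\operatorname{Res}f$ is the coefficient of $x^{-1}$ in its expansion in descending powers. It vanishes if $f$ is a polynomial or $\deg f\le-2$.

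## II. System Model

The matrices $\mathbf A$ and $\mathbf B$ over $\mathbb F_q$ are cut into equal row blocks $\mathbf A_j$, $j\in[r_A]$, and equal column blocks $\mathbf B_h$, $h\in[r_B]$. In a *linear scheme*, server $i$ receives
$$\tilde{\mathbf A}_i=\sum_j a_{j,i}\mathbf A_j+\sum_k u_{k,i}\mathbf K_{A,k},\qquad
\tilde{\mathbf B}_i=\sum_h b_{h,i}\mathbf B_h+\sum_k v_{k,i}\mathbf K_{B,k}$$
and returns $\mathbf Z_i=\tilde{\mathbf A}_i\tilde{\mathbf B}_i$. The coefficients are public scalars. The keys are independent and uniform, and there may be any number of them.

The *security constraint* is that the shares of any $\ell$ servers be independent of $(\mathbf A,\mathbf B)$ for every input distribution. A set of servers *decodes* if each of the $M$ products $\mathbf A_j\mathbf B_h$ is a fixed linear combination of their answers. The *recovery threshold* $Q\le N$ is the least number such that every $Q$ servers decode. As for the scheme in [1], the *rate* is $R=M/Q$.

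**Definition 1.** The input $\mathbf B$ has a *Shamir mask* if it has $\ell$ keys and $v_{k,i}=c_ix_i^{k-1}$, with distinct $x_i$ and nonzero $c_i$. The scheme has *minimum degree* if, in addition, the vectors $a_j,u_k$ span a generalized Reed–Solomon code of dimension $r_A+\ell$ on the same points.

By transposition, it does not matter which input has the Shamir mask. The codes GASP$_r$, CAT$_x$ and COVER each have one. Aligned secret sharing has one and also has minimum degree.

## III. Split-Key Secret Sharing Scheme

Fix an integer $\sigma\ge0$, which trades extra keys for a smaller field, and put
$$\ell_1=\Bigl\lceil\frac{\ell+\sigma}{2}\Bigr\rceil,\qquad \ell_2=\Bigl\lfloor\frac{\ell+\sigma}{2}\Bigr\rfloor,\qquad D=r_A+\ell_1,\qquad Q_\sigma=r_BD+r_A+\ell_2+\ell-1 .$$
In particular,
$$Q_0=M+r_A+2\ell-1+(r_B-1)\lceil\ell/2\rceil. \tag{1}$$
The threshold in [1] is the same expression with $\ell$ in place of $\lceil\ell/2\rceil$.

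**Theorem 1.** Suppose that $D\ge\ell$, $q>N$ and $(q-1)q^\sigma\ge\binom N\ell$. A secure linear scheme with a Shamir mask on $\mathbf B$ exists

1. for $N=Q_\sigma$, decoding from all answers;
2. for any $N\ge Q_\sigma+\ell_1$, decoding from any $Q_\sigma+\ell_1$ answers.

For $\sigma=0$, both schemes have minimum degree.

*Proof.* Choose any distinct $x_1,\dots,x_N$. For a monic polynomial $z$ of degree $D$, specified below, let
$$\tilde{\mathbf A}(x)=\sum_{k=1}^{\ell_1}\mathbf K_{A,k}x^{k-1}+\sum_{j=1}^{r_A}\mathbf A_j\Bigl\lfloor\frac{z}{x^j}\Bigr\rfloor+z\sum_{k=1}^{\ell_2}\mathbf K_{A,\ell_1+k}x^{k-1}.$$
Its degree is at most $D+\ell_2-1$. For $j\in[r_A]$ and $t\in\mathbb Z$, we claim that
$$\operatorname{Res}\bigl(x^{j-1}z^{t-1}\tilde{\mathbf A}\bigr)=\begin{cases}\mathbf A_j,&t=0,\\0,&t\ne0.\end{cases}\tag{2}$$
For $t\ge1$, the argument is a polynomial. For $t\le-1$, its degree is at most $\ell_2-\ell_1-2\le-2$. For $t=0$, the first key sum contributes a term of degree at most $-2$, and the second contributes a polynomial. Also, $x^{j-1}\lfloor z/x^{j'}\rfloor/z$ differs from $x^{j-1-j'}$ by a term of degree at most $-2$. This proves (2).

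*Decoding in part 1.* Let $\Phi=\prod_i(x-x_i)$ and
$$\tilde{\mathbf B}(x)=\sum_{h=1}^{r_B}\mathbf B_h\Bigl\lfloor\frac{\Phi}{z^h}\Bigr\rfloor+\sum_{k=1}^{\ell}\mathbf K_{B,k}x^{k-1}.$$
Server $i$ receives the evaluations at $x_i$. The polynomial $f=x^{j-1}z^{h-1}\tilde{\mathbf A}$ has degree at most $N-\ell-1$. Partial fractions give
$$\sum_{i=1}^N\frac{x_i^{j-1}z(x_i)^{h-1}}{\Phi'(x_i)}\,\mathbf Z_i
=\operatorname{Res}\frac{f\tilde{\mathbf B}}{\Phi}
=\sum_{h'}\operatorname{Res}\Bigl(\frac f{z^{h'}}\Bigr)\mathbf B_{h'}
=\mathbf A_j\mathbf B_h .$$
The second equality holds because the keys of $\mathbf B$ and the division remainders contribute terms of degree at most $-2$. The third is (2).

*Decoding in part 2.* Use instead
$$\tilde{\mathbf B}(x)=\sum_h\mathbf B_hz^{r_B-h}+z^{r_B}\sum_{k=1}^\ell\mathbf K_{B,k}x^{k-1}.$$
The product $\tilde{\mathbf A}\tilde{\mathbf B}$ has degree less than $Q_\sigma+\ell_1$, so the user can interpolate it. By (2),
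$$\mathbf A_j\mathbf B_h=\operatorname{Res}\bigl(x^{j-1}z^{h-1-r_B}\tilde{\mathbf A}\tilde{\mathbf B}\bigr).$$

*Security.* It suffices that, for each input, the key coefficients of any $\ell$ servers be linearly independent. Choose the lower coefficients of $z$ uniformly. Since $D\ge\ell$, its values on a set $J$ of $\ell$ servers are independent and uniform. A dependence for $\mathbf A$ is a nonzero $\mu\in\mathbb F_q^J$ with
$$\sum_{i\in J}\mu_ix_i^k=0\quad(0\le k<\ell_1),\qquad \sum_{i\in J}\mu_iz(x_i)x_i^k=0\quad(0\le k<\ell_2).$$
Up to scalars, fewer than $q^{\ell-\ell_1}/(q-1)$ nonzero vectors satisfy the first system. Each has weight above $\ell_1\ge\ell_2$, so it satisfies the second with probability $q^{-\ell_2}$. The probability that some $J$ fails is thus strictly below $\binom N\ell q^{-\sigma}/(q-1)\le1$. Fix a $z$ for which none fails.

Adding a constant to $z$ does not change the span of the key polynomials of $\mathbf A$. Since $q>N$, we may arrange that all $z(x_i)\neq0$. Then $\mathbf B$ has a Shamir mask in both parts. Finally, for $\sigma=0$, the polynomials in $\tilde{\mathbf A}$ have degrees $0,\dots,r_A+\ell-1$. ∎

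**Remark 1 (Earlier ideas).** Keys on both sides of the data appear in SHIFT and COVER [6]. Part 2 reproduces the count of two-block COVER when $\sigma=0$. The further saving in part 1 uses the wrap-around idea of cyclic tables [5]. We replace roots of unity by arbitrary points, in the spirit of [9], which leaves $z$ free to make the split keys secure. For $\ell\le2$, the count (1) was known [5], [8].

**Remark 2 (Server counts).** The table compares (1) with the three record examples in [6]. The last column assumes a large field and no stragglers.

| $(r_A,r_B,\ell)$ | Aligned [1] | Record in [6] | Theorem 1 |
|---|---|---|---|
| $(5,3,4)$ | 35 | 33 | **31** |
| $(5,3,6)$ | 43 | 40 | **37** |
| $(5,5,6)$ | 65 | 56 | **53** |

## IV. Optimal Rate with One Shamir Mask and Discussion

**Theorem 2.** Let $\ell\ge4$. Over any finite field, every secure linear scheme with a Shamir mask on at least one input satisfies
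$$Q\ \ge\ M+2\ell-1+\min\Bigl\{M,\ \frac{M+\ell}{2},\ \frac{3\ell}{2}\Bigr\}. \tag{3}$$

*Proof.* We decompose the interference space into Reed–Solomon pieces. If (3) fails, at most two of them are long, and this limits the number of decodable products. The details are in Appendices A and B. ∎

**Corollary 1.** Let $N\to\infty$ with $\ell/N\to\delta\in(0,1/2)$ and $q>N$. Secure linear schemes with one Shamir mask achieve the asymptotic rate
$$R_{\rm split}(\delta)=\max_{r\in\mathbb Z^+}\ \frac r{r+1}\Bigl(1-\frac{r+3}{2}\,\delta\Bigr).$$
It exceeds $R_{\rm al}(\delta)$ for every $\delta<1/4$. For $\delta\ge2/11$, it is optimal in this class and equals
$$\max\Bigl\{\frac12-\delta,\ \frac{2-5\delta}{3}\Bigr\}.$$

*Proof.* Let $r$ be the smallest maximizer. If $r=1$, use the scheme of [1]. Otherwise take $r_B=r$, $\sigma=\lceil N/\log_2q\rceil=o(N)$, and the largest $r_A$ with $Q_\sigma\le N$. Then
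$$\frac{r_A}{N}\to\theta=\frac{1-(r+3)\delta/2}{r+1}.$$
The fact that $r$ is strictly better than $r-1$ rearranges to $\theta>(r-1)\delta/2$. Hence $D\ge\ell$ eventually. Theorem 1 applies on $Q_\sigma$ servers and gives the limiting rate $r\theta$.

Every term with $r\ge2$ exceeds its counterpart in $R_{\rm al}$. The term $r=2$ also exceeds $1/2-\delta$ when $\delta<1/4$. This proves the strict improvement.

Conversely, (3) and $Q\le N$ give
$$R\le\max\Bigl\{\frac12-\frac{2\ell-1}{2N},\ \frac23-\frac{5\ell-2}{3N},\ 1-\frac{7\ell-2}{2N}\Bigr\}.$$
For $\delta\ge2/11$, the limit of the third term is at most that of the second. The first two limits are the terms $r=1,2$ of $R_{\rm split}$. ∎

**Remark 3 (Exact counts).** Let $r_B=2$, $r_A\le\ell$ and $\ell\ge4$. Over large fields, the least number of servers with one Shamir mask is exactly
$$3r_A+2\ell-1+\min\{r_A,\lceil\ell/2\rceil\}.$$
The converse is (3) with integrality. GASP$_{\rm big}$ [3] attains the value for $r_A\le\ell/2$, and Theorem 1 does otherwise. For $r_A\ge2$, the bound of [7] is this expression without the minimum term.

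**Remark 4 (Threshold under a rate constraint).** The second optimization problem in [1] minimizes $Q$ subject to $R\ge R_{\rm th}$. For $R_{\rm th}=1/3$, aligned secret sharing needs $6\ell-3$ answers. Over large fields and without stragglers, Theorem 1 needs $5\ell+O(1)$. By (3), every scheme covered by Theorem 2 needs at least $5\ell-2$.

## V. Converse for Minimum-Degree Schemes

**Theorem 3.** For all $r_A,r_B,\ell\ge1$, every secure minimum-degree scheme satisfies $Q\ge Q_0$. If $r_B\ge2$ and the scheme tolerates a straggler, meaning $Q<N$, then
$$Q\ge Q_0+\lfloor\ell/2\rfloor .$$

*Proof.* See Appendix C. ∎

**Remark 5 (Cost of stragglers).** For even $\ell$, $r_A\ge\ell/2$, $r_B\ge2$ and large fields, Theorem 1 attains both bounds. Among minimum-degree schemes, the first straggler then raises the optimal threshold by exactly $\ell/2$, and further stragglers do not raise it.

## VI. Concluding Remarks

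Among linear schemes with one Shamir mask, aligned secret sharing is asymptotically rate-optimal precisely when at least a quarter of the servers collude. Below that fraction the split-key scheme is better, and it is optimal in the class at least down to $2/11$. We have not determined the optimum for smaller fractions, or when neither mask is Shamir. The converses concern one block product per server. They are not capacity bounds, since higher rates are possible with more upload and server work [10].

## Appendix A: Chains of Subspaces

We work over the algebraic closure $\Bbbk$ of $\mathbb F_q$, which preserves all ranks. Vectors are multiplied coordinatewise, and a product of subspaces is the span of the products of their elements. Let $x=(x_1,\dots,x_N)$ and $P_c=\operatorname{span}(1,x,\dots,x^{c-1})$. A *chain of length $c$* is a $c$-dimensional space $\xi P_c$. Put
$$\partial E=\dim P_2E-\dim E .$$

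**Lemma 1.** Let $E,C,Y\subseteq\Bbbk^N$ be subspaces.

1. If $E$ contains no unit vector, it is a direct sum of $\partial E$ chains $\xi_jP_{c_j}$. Its elements thus have polynomial coordinates. If $f,xf\in E$, the coordinates of $xf$ are $x$ times those of $f$. The same holds for finite-dimensional subspaces of $\Bbbk[x]^r$.
2. We have $\partial E^\perp=\partial E$. If $E$ has full support and $\partial E=0$, then $E=\Bbbk^N$.
3. With $\ker(y)=\{f\in C:fy\in E\}$, we have $\partial(E+Cy)+\partial\ker(y)\le\partial E+\partial C$.
4. If $y$ maximizes $\dim(E+Cy)$ over $Y$, then $\ker(y)Y\subseteq E+Cy$.

*Proof.* (1) The space $E'=\{f\in E:xf\in E\}$ has codimension $\partial E$ in $E$. Consider the pencil of maps $E'\to E$ spanned by inclusion and multiplication by $x$. Every nontrivial combination is injective, because $E$ contains no eigenvector of $x$. Kronecker's normal form [11] says that such a pencil is a direct sum of blocks $(1,x):P_{c-1}\to P_c$. Both assertions follow.

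(2) Both numbers equal the rank of $(f,w)\mapsto\langle xf,w\rangle$ on $E\times E^\perp$. If $E$ has full support, part 1 applies to $E^\perp$.

(3) The map $(g,f)\mapsto g+fy$ on $E\oplus C$ has image $E+Cy$ and kernel isomorphic to $\ker(y)$. On $P_2E\oplus P_2C$, it has image $P_2(E+Cy)$, and its kernel contains a copy of $P_2\ker(y)$. Subtract the dimension counts.

(4) This is the maximal-rank argument of Flanders [12]. If $f\in\ker(y)$ and $fy'\notin E+Cy$, then $y+\varepsilon y'$ gives a larger dimension for all but finitely many $\varepsilon$. ∎

In the setting of part 1, the *rank* of a subspace of $E$ is the rank of its coordinate vectors over $\Bbbk(x)$. Every chain in $E$ has rank one. Conversely, the elements of $E$ on a given $\Bbbk(x)$-line form a chain or the zero space.

In the next two lemmas, $E$ has full support and $C$ contains no unit vector. We say that *$j$ elements suffice for $(C,E)$* if $E+CY=E+CY'$ for some $Y'\subseteq Y$ with $\dim Y'\le j$. "Generic" means belonging to a suitable dense Zariski-open subset of $Y$.

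**Lemma 2.** If $C_0\subseteq C$ has rank $\partial C$ and $C_0Y\subseteq E$, then $\partial E$ elements suffice for $(C,E)$.

*Proof.* Identify a chain of length $c$ with the sections of $\mathcal O(c-1)$ on the projective line. Then $E^\perp=H^0(\mathcal W)$ and $C=H^0(\mathcal C)$, where both bundles are sums of line bundles of nonnegative degree. The bundle $\mathcal W$ has rank $c=\partial E$. Choose $\partial C$ chains of $C_0$ that are independent over $\Bbbk(x)$. They give a subsheaf $\mathcal C_0\subseteq\mathcal C$ of the same form, whose quotient $\mathcal T$ has finite length.

Multiplication $E^\perp\otimes C\to\Bbbk^N$ factors through $H^0(\mathcal W\otimes\mathcal C)$. Pairing with $y\in Y$ therefore defines a functional on that space. It vanishes on $H^0(\mathcal W\otimes\mathcal C_0)$, which is spanned by products of sections. Since $H^1(\mathcal W\otimes\mathcal C_0)=0$, it is a functional on $H^0(\mathcal W\otimes\mathcal T)$.

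Trivialize $\mathcal W$ on an affine line containing the support of $\mathcal T$, with coordinate ring $S$. The functional becomes an $S$-linear map
$$\psi_y:S^c\to H^0(\mathcal T)^*,$$
which depends linearly on $y$. The map $C\to H^0(\mathcal T)$ is onto because $H^1(\mathcal C_0)=0$. Hence $w\in E^\perp$ is orthogonal to $Cy$ exactly when $\psi_y(w)=0$.

The module $S^c/\bigcap_y\ker\psi_y$ has finite length and at most $c$ generators over a principal ideal domain. Its socle thus has dimension at most $c$ at each of finitely many points. Choose $y_1,\dots,y_c$ successively and generically. Each choice strictly reduces every nonzero socle component of the common kernel. After $c$ choices, the common kernel in this module is zero. So $E+\sum_jCy_j$ and $E+CY$ have the same orthogonal complement. ∎

**Lemma 3.**

1. If $y$ maximizes $\dim(E+Cy)$ and $\ker(y)$ has rank $\partial C$, then $\partial E+1$ elements suffice.
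2. Suppose $C$ is a chain and the kernels of any two generic elements of $Y$ intersect nontrivially. Then $\partial E$ elements suffice. Moreover, one of the following holds:
   - **(a)** the generic kernel is a fixed chain $C_0$, and $C_0Y\subseteq E$;
   - **(b)** $\partial(E+Cy)\le\partial E-1$ for generic $y$.

*Proof.* (1) The kernel has at least $\partial C$ chains, so $\partial(E+Cy)\le\partial E$. By Lemma 1(4), Lemma 2 applies to $(C,E+Cy)$.

(2) Among the maximizers $y$, the condition $\partial\ker(y)\ge2$ is open. If it holds somewhere, Lemma 1(3) gives (b). The argument of part 1 then uses at most $1+(\partial E-1)$ elements.

Otherwise the kernel of every maximizer is a chain. Take nonproportional generic $y,y'$ and a nonzero $f$ in both kernels. Only finitely many subchains of $C$ contain $f$, because the generator of such a chain divides $f$ as a polynomial. Hence two nonproportional maximizers in $\operatorname{span}(y,y')$ have the same kernel. This kernel lies in $\ker(y)$ and $\ker(y')$, and equals both by dimension. Generic elements span $Y$, so (a) holds. Now apply Lemma 2. ∎

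## Appendix B: Proof of Theorem 2

For a linear scheme, put
$$U=\operatorname{span}(u_k),\quad X_0=U+\operatorname{span}(a_j),\quad V=\operatorname{span}(v_k),\quad Y=V+\operatorname{span}(b_h).$$
The interference space is $I=UY+X_0V$. Decodability says that the $M$ vectors $a_jb_h$ are independent modulo $I$. After rescaling the shares of $\mathbf B$, we have $V=P_\ell$.

Security implies, for every set $J$ of servers,
$$\dim U|_J<\ell\quad\Longrightarrow\quad X_0|_J=U|_J. \tag{4}$$
Otherwise an information set of $U|_J$ and one more server would give at most $\ell$ servers that can cancel the keys without cancelling $\mathbf A$.

Restrict the scheme to a minimal decoding set, and now let $N\le Q$ denote its size. Then $X_0Y=\Bbbk^N$, since a linear dependence among the answers would make a server redundant. Also, $I$ contains no unit vector, since no decoder could use that server. By (4), $\dim U\ge\ell$. Fix an $\ell$-dimensional subspace $U'\subseteq U$.

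Write $\dim I=N-M=2\ell-1+s$. It suffices to prove that
$$2s<3\ell\quad\Longrightarrow\quad M\le\max\{s,\,2s-\ell\}. \tag{5}$$
Define
$$X=\{f:fV\subseteq I\},\qquad E=XV,\qquad \gamma=\dim X-\ell,\qquad e=\dim I-\dim E .$$
Then $X_0\subseteq X\subseteq E\subseteq I$. In particular, $\gamma\ge1$, $X$ has full support, and $XY=\Bbbk^N$.

By Lemma 1, $E$ is the sum of the $\nu$ chains of length at least $\ell$ in the decomposition of $I$. The space $X$ is obtained by shortening each of them by $\ell-1$. Therefore
$$\partial X=\partial E=\nu,\qquad s=\gamma+e+(\nu-1)(\ell-1).$$
The hypothesis of (5) forces $\nu\le2$. The inclusion $U'Y\subseteq I$ gives two facts:

- **(F1)** For each $y\in Y$, the space $\{u\in U':uy\in E\}$ has codimension at most $e$ in $U'$.
- **(F2)** If $I+XY'=\Bbbk^N$ with $Y'\subseteq Y$, then $M\le\gamma\dim Y'$.

### One long chain

Let $\nu=1$, so that $s=\gamma+e$.

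If $e<\ell/2$, any two kernels intersect by (F1). Lemma 3(2) and (F2) give $M\le\gamma\le s$.

If $e\ge\ell/2$ and every kernel is nonzero, Lemma 3(1) gives $M\le2\gamma\le2s-\ell$.

Otherwise some $y_1$ has zero kernel, and $e\ge\ell$ by (F1). Put $E_1=E+Xy_1$, so that $\partial E_1\le2$. Since $I\cap E_1\supseteq E\oplus U'y_1$, the image of $I$ modulo $E_1$ has dimension at most $e-\ell<\ell/2$. Any two kernels relative to $E_1$ therefore intersect in $U'$. By Lemma 3(2), two further elements suffice. As $\gamma<\ell/2$, we obtain
$$M\le3\gamma\le2\gamma+2e-\ell=2s-\ell .$$

### Two long chains

Let $\nu=2$ and $\kappa=\gamma+e=s-\ell+1$. From $2\kappa\le\ell+1$, $\gamma\ge1$ and $\ell\ge4$, we get
$$2e<\ell,\qquad \kappa+e\le\ell,\qquad \kappa\le\ell-2 .$$
Since $2s-\ell=2\kappa+\ell-2$, the bound $M\le3\kappa$ is enough for (5).

If a maximizer of $\dim(E+Xy)$ has a kernel of rank two, Lemma 3(1) gives $M\le3\gamma$. We may thus assume that all these kernels have rank one. They intersect pairwise by (F1), so they lie on one line. Let $C=\xi P_a$ consist of all elements of $X$ on that line, and put $b=\dim X-a$. Then
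$$a\ge\ell-e\ge\kappa\ge b\ge1 .$$

A chain with a nonzero coordinate in a summand cannot be longer than that summand. Since $a\ge\dim X/2$, either $C$ is the longer summand of $X$, or the summands have equal length and $\xi$ has constant coordinates. In both cases,
$$X=\xi P_a\oplus\zeta P_b$$
for some $\zeta$. Generic kernels lie in $C$, so Lemma 3(2) applies to $(C,E)$.

Let $J$ be the zero set of $\xi$. The vector $\zeta$ has no zero on $J$. If $|J|\ge b$, then $C$ is exactly the subspace of $X$ vanishing on $J$, and $\dim X|_J=b<\ell$. By (4), $X_0\subseteq C+U$, so $I+CY=\Bbbk^N$. Lemma 3(2) then gives $M\le2\gamma$. Hence assume $|J|<b$, and consider the two alternatives of that lemma.

**Alternative (a).** Write $C_0=\eta P_r$, where $r\ge\ell-e$ and $\eta=g(x)\xi$ with $\deg g\le a-r$. The vector $\eta$ has fewer than $b+a-r\le\kappa$ zeros. From $\eta YP_{\ell-e}\subseteq E$ and Lemma 1(1), we get $\eta Y\subseteq XP_{e+1}$. Thus
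$$\eta\Bbbk^N=\eta XY\subseteq \xi^2P_{2a+e-1}+\xi\zeta P_{a+b+e-1}+\zeta^2P_{2b+e-1}.$$
Comparing dimensions gives $N-\kappa+1\le3(\ell+\kappa-1)$. Since $\dim I=3\ell-2+\kappa$, we have $M\le3\kappa-2$.

**Alternative (b).** For generic $y$, the space $E_y=E+Cy$ satisfies $\partial E_y\le1$. If $E_y+E_{y'}=\Bbbk^N$ for two such elements, then $M\le2\gamma$. Otherwise the spaces $E_y^\perp$ are pairwise intersecting chains in $E^\perp$, so they lie on one line.

Let $\widehat E^\perp$ be the chain of all elements of $E^\perp$ on that line. Then $E\subseteq\widehat E\subseteq E_y$ and $\partial\widehat E=1$. By Lemma 3(2), one element suffices for $(C,\widehat E)$, and hence a generic element does. We can therefore fix a generic $y$ with
$$CY\subseteq E_y .$$
Its kernel in $X$ lies in $C$, so
$$\dim E_y+b=\dim(E+Xy)\le\dim I+\gamma. \tag{6}$$

Write $E_y^\perp=\omega P_d$, with $d=N-\dim E_y$. The vector $\omega$ is orthogonal to $fP_\ell$ for some $f\in X$ of full support. Its weight therefore exceeds $\ell>|J|$, so $\omega\xi\ne0$. Moreover,
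$$\omega\xi P_{d+a-1}=E_y^\perp C\subseteq Y^\perp\subseteq V^\perp .$$
This space has the full dimension $d+a-1$. Otherwise it would contain a unit vector, and $V^\perp$ contains none. It follows that $P_bY$ is orthogonal to the chain $\omega\xi P_{d+a-b}$, whence
$$\dim P_bY\le\dim E_y-a+b .$$

Finally, $\Bbbk^N=XY=E_y+\zeta P_bY$, and both summands contain the chain $\zeta P_{b+\ell-1}$. Hence $N\le2\dim E_y-a-\ell+1$. Substituting (6), $a+b=\ell+\gamma$ and $\dim I=2\ell-1+s$ gives
$$M\le s+\gamma-b\le s+\kappa-1=2s-\ell .$$
This proves (5) and Theorem 2. ∎

## Appendix C: Proof of Theorem 3

Define $U,X_0,V,Y,I$ as in Appendix B, this time on all $N$ servers. On every $Q$ servers, $I$ has rank at most $Q-M$. Any $Q-M+1$ independent coordinates could be extended to such a set. Hence $\dim I\le Q-M$ and $\dim X_0Y\le Q$.

After rescaling, $X_0=P_{r_A+\ell}$ and $V=P_\ell$. We regard $X_0$ and its $\ell$-dimensional subspace $U$ as spaces of polynomials. The space $E=X_0V=P_{r_A+2\ell-1}$ is a proper subspace of $\Bbbk^N$, so it has dimension $r_A+2\ell-1$ and $\partial E=1$. Define
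$$G=\Bigl\{g\in X_0^{r_B}:\ \sum_hg_hb_h\in E\Bigr\},$$
where powers now denote direct sums. Decodability forces $G\subseteq U^{r_B}$. Since $I=E+\sum_hUb_h$,
$$Q\ge M+r_A+2\ell-1+r_B\ell-\dim G. \tag{7}$$

The proof of Lemma 1(3), applied to $E\oplus X_0^{r_B}$, gives
$$\partial G+\partial(X_0Y)\le r_B+1 .$$
Thus $G$ is a sum of at most $c$ chains, where $c=r_B+1$. If $Q<N$, then $X_0Y$ is proper and has full support, so we may take $c=r_B$.

Let $U_1=uP_t$ be a longest summand in a chain decomposition of $U$. No chain in $U$ or $G$ is longer than $t$. If $t\le\lfloor\ell/2\rfloor$, then $\dim G\le c\lfloor\ell/2\rfloor$, and (7) proves both bounds.

Suppose $t>\ell/2$. We claim that $G_1=G\cap U_1^{r_B}$ has dimension at most $t$. By maximality, any chain $U_2\supset U_1$ of length $t+1$ in $X_0$ satisfies $U\cap U_2=U_1$. Hence $G\cap U_2^{r_B}=G_1$.

- If $u$ is constant, take $U_2=P_{t+1}$. Since $\partial E=1$, multiplication by $x$ maps a subspace of $G_1$ of codimension at most one into $G_1$.
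- Otherwise write $u=(x-\lambda)u'$ and take $U_2=u'P_{t+1}$. The space $\{f\in\Bbbk^N:(x-\lambda)f\in E\}$ has dimension $\dim E$, even when $\lambda$ is an evaluation point. It contains $P_{r_A+2\ell-2}$, so its image modulo $E$ has dimension at most one. Thus division by $x-\lambda$ maps a subspace of $G_1$ of codimension at most one into $G_1$.

In either case, the operation can be repeated $t$ times within $G_1$ on a subspace of codimension at most $t$. No nonzero element of $(uP_t)^{r_B}$ permits this. The claim follows.

Every chain of $G$ longer than $\ell-t$ lies in $G_1$. Therefore
$$\dim G\le t+(c-1)(\ell-t).$$
For $c=r_B+1$, this gives
$$r_B\ell-\dim G\ge(r_B-1)t\ge(r_B-1)\lceil\ell/2\rceil .$$
For $c=r_B\ge2$, it gives
$$r_B\ell-\dim G\ge\ell+(r_B-2)t\ge(r_B-1)\lceil\ell/2\rceil+\lfloor\ell/2\rfloor .$$
Substitution in (7) completes the proof. ∎
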